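\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cost}{\mathsf{Cost}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lag}{\mathcal{L}}

\title{Multiple Proposer Transaction Fee Mechanisms under Off-Chain Agreements: Secret Lotteries and the Cost of Censorship}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiple proposer protocols such as Fork-Choice Enforced Inclusion Lists (FOCIL) aim to make censorship expensive: under a suitable Transaction Fee Mechanism (TFM), a briber must outbid the fee once per proposer. Stouka, Ma and Thiery proved guarantees of this kind for FOCIL and left off-chain agreements open. We study a briber who offers $n$ risk-neutral proposers an arbitrary binding contract to censor one transaction for one slot. If the proposers have no private information, the multiplier disappears: censorship costs at most the expected fee $f$ that they forgo. We show that, in an uncongested slot, paying the proposers independent secret prizes restores a cost linear in $n$. This requires lists that the block producer cannot void, and prizes that proposers learn before signing but cannot prove to the briber. We also prove that such lotteries are optimal, up to an arbitrarily small loss, among all TFMs with finite secret randomness whose allocation rules ignore the secrets, form an equilibrium, and give no proposer an expected gain from the transaction's absence. At the optimum, censoring with probability $\delta$ costs $\delta A_n(\delta)f$. We characterize $A_n(\delta)$ exactly and show that
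\[
\frac{n}{4\ln(1/\delta)}\le A_n(\delta)\le 1+\frac{n}{2\ln(1/\delta)} .
\]
The lower bound is asymptotically sharp when $\delta\to0$ and $\ln(1/\delta)=o(n)$.
\end{abstract}

\section{Introduction}

An auction bid or a liquidation can lose its value if it is delayed by one slot, and whoever gains from the delay can pay for it. When a single party builds the block, the price is the transaction's tip. Multiple proposer protocols try to raise this price by letting any one of several parties force the transaction in. In Ethereum's design, FOCIL \cite{focil}, a committee of $m$ \emph{includers} publishes lists that constrain the \emph{block producer}. We call these $n=m+1$ parties the \emph{proposers}.

\paragraph{Bribery-aware TFM design and overview of \cite{smt}}
Stouka, Ma and Thiery \cite{smt} add an external briber to Roughgarden's TFM framework \cite{roughgarden} and ask how FOCIL should divide fees among rational proposers. In their Double TFM and Single TFM, a transaction pays $f_{BP}$ to the block producer and $f_{CM}$ to the first includer, in a public order, who lists it. Consider unconditional lists that can hold the whole mempool, with no fake transactions in the mempool. They prove that censorship then requires offering either the block producer its entire reward or the includers a total of $m f_{CM}$. The reason is that, when everyone else censors, each includer could take the whole committee fee. The same reasoning underlies the conditional tips of Fox, Pai and Resnick \cite{fpr} and the linear growth in the number of proposers found by Saraf et al.\ \cite{saraf}.

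\paragraph{Off-chain agreements}
These guarantees concern bribes that leave every proposer free to act. A briber can instead offer a contract, backed by deposits, that censors only if everyone signs. A proposer who refuses then receives just its ordinary share of the fee, or less if the contract retaliates. Off-chain agreements are left as future work in \cite{smt}, and \cite{saraf} excludes collusion with the remark that colluding proposers typically act as one. This leaves a basic question about multiple proposer designs. Can any TFM make $n$ proposers more expensive to bribe than one, when they can all sign a contract with the briber? If so, by how much?

\subsection{Our results}

We answer both questions for one target transaction in one slot, with risk-neutral proposers. The briber may use any number of rounds, bind the actions of those who sign, threaten those who refuse, send fake transactions, impose penalties of any size, and select the equilibrium. Let $f$ be the expected revenue that the proposers lose when the target is absent.

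\begin{itemize}
\item \emph{Without private information there is no multiplier} (Theorem \ref{thm:public}). For every $\varepsilon>0$, a contract costing $f+\varepsilon$ censors in every equilibrium. Under Double TFM and Single TFM in an uncongested slot, $f_{BP}+\varepsilon$ suffices, whatever the committee fee.

\item \emph{Secret lotteries restore a linear multiplier} (Theorem \ref{thm:main}(b),(c)). Our \emph{Lottery TFM} pays each proposer who carries the transaction an independent secret prize, and enforces the lists even if the block producer defaults. We assume that proposers learn their prizes before signing and cannot prove them to the briber. In an uncongested slot, a lottery tuned to $\delta$ makes every agreement that censors with probability at least $\delta$ cost at least $(1-\varepsilon)\,\delta nf/(4\ln(1/\delta))$ in expectation.

\item \emph{Lotteries are optimal} (Theorem \ref{thm:main}). We allow a TFM to give the proposers arbitrarily correlated secrets from a finite set and to make every payment depend on all of them. We require that its allocation rules ignore the secrets and form an equilibrium, and that no proposer expects to gain from the target's absence. No such TFM beats independent lotteries, for any $n$ and $\delta$. The constant $4$ is sharp when $\delta\to0$ and $\ln(1/\delta)=o(n)$.

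\item \emph{A capped fee needs a bound on the contract, but a weak bound suffices.} Within the same class, secretly dividing a fixed fee gives no multiplier (Theorem \ref{thm:main}(a)). If the proposers' gains and losses are bounded by $D\ge F$, a lottery that never charges more than $F$ achieves a multiplier of order $n/\ln(20D/(\delta F))$ for large enough $n$ (Theorem \ref{thm:cap}).
\end{itemize}

\paragraph{Overview: why secrets help}
Suppose that about $L$ proposers each win a prize of $f/L$. The briber must compensate the winners. It cannot tell them from the losers, who can claim to have won, so it pays about $f/L$ to everyone, for a total of $nf/L$. Its alternative is to censor only when unusually few proposers claim a prize. That happens with probability $e^{-\Omega(L)}$, so $L$ of order $\ln(1/\delta)$ is enough.

\paragraph{Overview: why correlated secrets do not help further}
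For a given TFM, we write a linear program over contracts that ask the proposers for their secrets before the slot and for their earnings after it. The dual solution attaches an independent exponential variable to each proposer. Because of the second round of reports, a proposer's expected loss from censorship depends only on its own variable. Thus the briber pays no more than it would against some independent lottery. Optimizing over lotteries is then an entropy calculation.

\section{Other Related Works}

Fox, Pai and Resnick \cite{fpr} measure censorship resistance by the cost to a briber. AUCIL \cite{aucil} designs inclusion lists for rational parties, and Garimidi, Heimbach and Roughgarden \cite{ghr} study the incentives and welfare of leaderless TFMs. FairFIL \cite{fairfil} raises the cost of sustained censorship by having attesters, who are assumed not to be bribed, check the block against their own mempools. Our attesters only enforce the lists. Shi, Chung and Wu \cite{scw} study TFMs assisted by an ideal cryptographic functionality, and we also assume one.

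The idea of creating private information to obstruct bribery comes from the economics of corruption. Ortner and Chassang \cite{oc} give a monitor a secret random wage. Von Negenborn and Pollrich \cite{np} use secret information to block collusion between an agent and a supervisor. Stapenhurst and Clausen \cite{sc} find an optimal mechanism of this kind that withstands arbitrary negotiation procedures and becomes cheaper as players are added. In these works the party who pays the bribe is itself subject to the mechanism's rewards or penalties. Our briber is outside the protocol, and its contract can continue after the payments are made. Rob \cite{rob} and Mailath and Postlewaite \cite{mp} showed that unanimous agreement among many privately informed parties tends to fail. There the distribution of private information is given, whereas we choose it subject to a fixed total fee.

Our proofs use virtual costs and ironing from Myerson \cite{myerson81}. Asking for realized payoffs in a second round is due to Mezzetti \cite{mezzetti}, and using correlation to check reports is due to Cr\'emer and McLean \cite{cm}. The passage from dual multipliers to independent exponential signals is the dual reduction of Brooks and Du \cite{bd}, which builds on \cite{myerson97}. In their setting, values can remain interdependent. We show that the second round removes this interdependence, and we solve the design problem that results. The contracts in Theorem \ref{thm:public} are simple applications of dominant assurance contracts \cite{tabarrok} and of bribes paid only off the equilibrium path \cite{buterin}.

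\section{Background}

In FOCIL, each includer publishes a list of at most $c_{Incl}$ transactions. The block producer then builds a block of at most $c_{block}$ transactions, and attesters approve it only if it respects the lists. With \emph{conditional} lists, a full block may omit listed transactions. With \emph{unconditional} lists, it may not. In the model of \cite{smt}, nobody is paid in either variant unless a block is approved, so the block producer can always cancel the includers' fees by giving up the slot. Every executed transaction burns a base fee $r$.

We take transactions to have equal size and set processing costs to zero. The users' mempool $M_0$ consists of valid transactions from distinct accounts, which other parties cannot invalidate. Transactions sent by the proposers or the briber are called \emph{fake}. We call the slot \emph{uncongested} if
\[
|M_0|\le c_{Incl}\qquad\text{and}\qquad n\,c_{Incl}\le c_{block}.
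\]
Our general upper bounds use neither this condition nor the hierarchy of FOCIL, so they also apply to concurrent proposers.

\section{Transaction Fee Mechanism Design under Off-Chain Agreements}

Fix the history of the chain, the mempool $M_0$ and a target $t_0\in M_0$, all commonly known. Proposer $0$ is the block producer and proposers $1,\dots,m$ are the includers, where $m\ge1$. They are distinct risk-neutral parties with finite action sets. We treat the rules for enforcing the lists as part of the TFM.

\paragraph{Types of the proposers}
In \cite{smt}, a proposer's type comes from the briber. Here it comes from the protocol.

\begin{definition}[Ticketed TFM]
A ticketed TFM draws $\omega$ from a finite probability space and privately gives each proposer $j$ a \emph{ticket} $s_j=s_j(\omega)$. Its payment rules may depend on $\omega$ as well as on the lists and the block, which are public. After the slot, each proposer privately observes its own payments. A TFM is \emph{public} if all tickets are constant.
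\end{definition}

\paragraph{Utilities}
A TFM indicates an allocation rule for each proposer. These rules may use independent coins, which we include in $\omega$. In \emph{execution $1$}, everyone follows the indicated rules on $M_0$. In \emph{execution $0$}, everyone follows them on $M_0\setminus\{t_0\}$. Neither execution has fake transactions. Let $U_j^b(\omega)$ be the utility of proposer $j$ in execution $b$. The \emph{stake} of proposer $j$ and the \emph{total expected stake} are
\[
R_j=U_j^1-U_j^0,\qquad f=\sum_j\E R_j .
\]
If the payments for other transactions are unaffected by $t_0$, then $R_j$ is just $j$'s payment for $t_0$, and $f$ is the expected fee that its sender pays to the proposers.

\begin{definition}[Admissible]\label{def:adm}
A ticketed TFM is admissible at $(M_0,t_0)$ if
\begin{enumerate}
\item[(i)] the actions in executions $0$ and $1$ do not depend on the tickets;
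\item[(ii)] without a briber, following the indicated rules and adding no fake transactions is a Bayesian Nash equilibrium on $M_0$;
\item[(iii)] $\E[R_j\mid s_j]\ge0$ for every $j$.
\end{enumerate}
\end{definition}

Condition (ii) combines the incentive properties MCBN and MBBN of \cite{smt}, at $M_0$ and with zero bribes.

\paragraph{Off-chain agreements}

\begin{definition}[Agreement]
An agreement is a finite interactive protocol between the proposers and a trusted contract chosen by the briber. The contract can exchange private or public messages with the proposers before, during and after the slot. It can toss coins, read the lists and the block, and send fake transactions for the briber. It can bind a proposer who signs to any action, and it ends with transfers of any sign and size between the briber and the proposers. Users and attesters are not parties to it. There are three restrictions.
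\begin{enumerate}
\item[(A1)] A proposer can refuse. It then acts freely and is never charged.
\item[(A2)] Proposers know their tickets before the agreement starts.
\item[(A3)] Tickets and ticket-dependent payments cannot be proved. The moves available to a proposer do not depend on them, and the contract learns about them only through the proposers' moves.
\end{enumerate}
\end{definition}

Ordinary bribes, including bribes conditioned on other proposers' actions, are agreements that bind nobody. Restriction (A3) is the analogue of receipt-freeness in voting \cite{bt}. We assume an ideal functionality that provides (A2) and (A3), and we do not construct one. Both restrictions matter. If (A2) fails, the briber can buy every signature in an admissible TFM for $\E R_j$, and if tickets can be proved, for $\E[R_j\mid s_j]$. In both cases the expected total is $f$.

\begin{definition}[Cost of censorship]
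The briber's \emph{outlay} is its net transfer to the proposers plus the fees of its fake transactions. For $\delta\in(0,1]$, $\Cost(\delta)$ is the infimum of the expected outlay over all agreements and all their Bayesian Nash equilibria in which $t_0$ is \emph{censored} (not executed in the slot) with probability at least $\delta$.
\end{definition}

\subsection{The Optimal Cost of Censorship}

Let $Z=(Z_0,\dots,Z_m)$ have independent exponential coordinates of mean $1$. For $\delta\in(0,1)$, let $\X_\delta$ be the set of measurable $\chi:[0,\infty)^n\to[0,1]$ with $\E\chi(Z)=\delta$. Write $\chi_j(z)=\E[\chi(Z)\mid Z_j=z]$, and define
\[
A_n(\delta)=\inf\bigl\{A:\ \text{some $\chi\in\X_\delta$ has $\chi_j(z)\le A\delta z$ for all $j$ and almost all $z$}\bigr\}.
\]

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$, $\lambda=\ln(1/\delta)$ and $f>0$.
\begin{enumerate}
\item[(a)] Every admissible ticketed TFM with total expected stake $f$ satisfies
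\[
\Cost(\delta)\le\delta A_n(\delta)f\qquad\text{and}\qquad \Cost(\delta)\le\delta\max_\omega\sum_jR_j(\omega).
\]
\item[(b)] Suppose the slot is uncongested, and let $\varepsilon\in(0,1)$. There is an admissible Lottery TFM with the following property. If $t_0$ offers expected fee $f$ and no tip, then its total expected stake is $f$, and every equilibrium of every agreement that censors it with probability $\delta'\ge\delta$ has expected outlay at least $(1-\varepsilon)\delta'A_n(\delta)f$.
\item[(c)] We have $\max\{1,\,n/(4\lambda)\}\le A_n(\delta)\le1+n/(2\lambda)$. If $\lambda\to\infty$ and $\lambda/n\to0$, then $A_n(\delta)=(1+o(1))\,n/(4\lambda)$.
\end{enumerate}
\end{theorem}

Parts (b), (a) and (c) are proved in Appendices \ref{app:lottery}, \ref{app:upper} and \ref{app:A}, respectively. In an uncongested slot, they show that the supremum of $\Cost(\delta)$ over admissible TFMs with total expected stake $f$ equals $\delta A_n(\delta)f$.

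The theorem also describes a briber who values censorship at $B$ and will not accept an expected loss. Suppose that $B/f\to\infty$ and $B/(nf)\to0$. Apply (a) and (c) with $\lambda=(1+\eta)nf/(4B)$, and apply (b) and (c) with $\lambda=(1-\eta)nf/(4B)$ and $\varepsilon<\eta$. Letting $\eta\to0$ shows that, in an uncongested slot, the lowest success probability to which an admissible TFM can hold this briber is
\[
\exp\Bigl(-(1+o(1))\frac{nf}{4B}\Bigr).
\]

\section{FOCIL TFMs}

We now define the two lottery mechanisms and then prove the negative result for public TFMs. Table \ref{tab} compares them.

\begin{table}[h]
\centering\small
\begin{tabular}{l|c|c|c}
 & Double and Single TFM & Lottery TFM & Capped Lottery TFM\\\hline
Secret tickets & no & yes & yes\\
Producer can void lists & yes & no & no\\
Fee paid to proposers & $f_{BP}+f_{CM}$ & $f$ in expectation & at most $F$\\
Agreements allowed & all & all & $D$-bounded\\
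Censorship probability & $1$ & $\delta$ & $\delta$\\
Cost of censorship & $\le f_{BP}$ & $\ge(1-\varepsilon)\delta A_n(\delta)f$ & $\ge\delta nF/(8L)$
\end{tabular}
\caption{Results for an uncongested slot. The lotteries are tuned to $\delta$. The last column takes $L=\lceil8\ln(20D/(\delta F))\rceil$ and assumes $D\ge F$ and $L<n$.}
\label{tab}
\end{table}

\subsection{Lottery TFM and Capped Lottery TFM}\label{sec:lottery}

\subsubsection{Components of Lottery TFM}

\paragraph{Transaction bid structure and payment rule}
The mechanism has a finite distribution of tickets. Each ticket determines a nonnegative \emph{share}, and the expected share is $1/n$. For every proposer and every account, the protocol draws an independent ticket and shows it to that proposer. We take the set of accounts to be finite.

A bid is a pair $(f_t,y_t)$, consisting of an expected fee and a tip. The \emph{prize} of proposer $j$ for $t$ is $f_t$ times the share on $j$'s ticket for the sender of $t$. An includer \emph{carries} $t$ if $t$ is in its list, and the block producer carries $t$ if $t$ is in its approved block. Each proposer who carries $t$ receives its prize from the sender, regardless of who else carries it. The block producer also receives the tip if it carries $t$. The base fee is burnt as usual.

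\paragraph{Enforcement of the lists}
A list or block holds at most one transaction per sender. Prizes come from a confidential balance of the sender that is frozen for the slot. A transaction is eligible only if this balance covers $n$ times its largest possible prize. Every prize is therefore funded, and an includer is paid even if the transaction is later invalidated. The lists are unconditional. If the block producer delivers no approved block, the valid listed transactions are executed by default, the includers are paid, and the block producer receives nothing.

\paragraph{Allocation rule}
Each includer fills its list in decreasing order of its prizes, including zero prizes if there is room. The block producer includes the valid listed transactions and fills the remaining space in decreasing order of tip plus prize.

\paragraph{Properties}
In an uncongested slot, every proposer can carry all of $M_0$ whatever the others do, and the indicated rules tell it to do so. This gives it the largest possible income from $M_0$. Its own fake transactions return at most what they cost. Hence conditions (i) and (ii) of Definition \ref{def:adm} hold. The stake $R_j$ is $j$'s prize for $t_0$, plus the tip if $j=0$. So (iii) holds too, and a bid $(f,0)$ has total expected stake $f$.

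The ticket distributions are defined in Appendix \ref{app:lottery}. When $n>4\ln(1/\delta)$, Appendix \ref{app:A} gives an explicit one that approaches the multiplier $n/(4\ln(1/\delta))$. It awards a positive prize to about $4\ln(1/\delta)$ proposers on average. For FOCIL's $n=17$ and $\delta=1/2$, this multiplier exceeds $6$. For $n=1000$ and $\delta=10^{-3}$, it exceeds $36$.

\subsubsection{Components of Capped Lottery TFM}

Under Lottery TFM, the sender occasionally pays much more than $f$. The second bound of Theorem \ref{thm:main}(a) shows that, among admissible TFMs, a large multiplier against unlimited contracts requires such payouts. Against contracts of bounded size, they can be removed.

\emph{Capped Lottery TFM} has an integer parameter $1\le L<n$. Each ticket \emph{wins} independently with probability $L/n$. A transaction bids a cap $F$ in place of $f_t$, and its confidential balance must cover $F$. If $N$ tickets for its sender win, each winner's prize is $F/\max\{2L,N\}$ and each loser's prize is zero. The remaining rules are unchanged. The prizes never total more than $F$. Theorem \ref{thm:cap} in Appendix \ref{app:cap} gives the guarantee.

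\subsection{Public TFMs}

\begin{theorem}\label{thm:public}
Consider a public TFM and let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] If the indicated rules form an equilibrium without a briber, then there is an agreement that, in every equilibrium, censors $t_0$ with certainty at outlay $f+\varepsilon$.
\item[(b)] Suppose that the block producer's indicated rule is a best response to those of the includers, that it can void the slot so that no includer earns anything, and that $\E U_j^0\ge0$ for each includer. Then the same conclusion holds with outlay $\E R_0+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The proposers decide simultaneously whether to sign. If all sign, they are bound to execution $0$, and $j$ receives $\E R_j+\varepsilon/n$. Otherwise, the signers are bound to the indicated rules, and each receives a sum larger than the range of all utilities in the protocol.

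If some other proposer refuses, this sum makes signing strictly better for $j$. If all the others sign, signing gives $j$ expected utility $\E U_j^1+\varepsilon/n$, while refusing gives at most $\E U_j^1$. Thus signing is strictly dominant.

(b) Modify the agreement in two ways. When all sign, each includer receives only $\varepsilon/n$. When the block producer signs and an includer refuses, the block producer is bound to void the slot. If all the others sign, an includer now obtains $\E U_j^0+\varepsilon/n>0$ by signing and at most $0$ by refusing. The other comparisons are as in (a).
\end{proof}

Part (b) applies to Double TFM and Single TFM in an uncongested slot, with conditional or unconditional lists. There the block producer already collects every block producer fee in $M_0$, and $R_0=f_{BP}$. The results of \cite{smt} are consistent with this, because their bribes cannot commit the block producer to a threat. Part (a) applies to the conditional tips of \cite{fpr}, where a sole includer earns $T$ and each of several includers earns $t\ll T$. An agreement lowers the cost there from $nT$ to $nt+\varepsilon$.

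\section{Conclusion}

Against binding agreements, adding proposers does not raise the cost of censorship above the fee at stake unless they hold private information. A protocol can supply this information through secret prizes. Under (A1)--(A3), in an uncongested slot, independent lotteries approach the largest cost that any admissible TFM can impose, and that cost grows linearly in the number of proposers.

Several questions remain. The main practical one is to implement tickets that cannot be proved, even with trusted hardware, and that are delivered before a proposer can commit itself. Our lower bounds concern one target in one uncongested slot. We do not claim that they add up over a standing agreement covering many targets. Our upper bound does not cover TFMs whose indicated actions depend on the tickets, or TFMs that hide a proposer's payments from the proposer itself.

\appendix

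\section{Notation}\label{app:notation}

Sums and products over $j$ run over all $n$ proposers. For $\chi:[0,\infty)^n\to[0,1]$ and a function $\varphi$ of one variable, write
\[
\langle\chi,\varphi\rangle=\E\Bigl[\chi(Z)\sum_j\varphi(Z_j)\Bigr].
\]

For either lottery mechanism in an uncongested slot, we use two random variables.
\begin{itemize}
\item $X_j$ is the total utility of proposer $j$, including transfers, but excluding any prize it receives for $t_0$.
\item $W_j$ is what $j$ earns from $M_0$ by carrying all of it, again excluding its prize for $t_0$. It is independent of the tickets for the sender of $t_0$.
\end{itemize}
The rules in Section \ref{sec:lottery} give three facts, valid under every agreement.
\begin{itemize}
\item[(F1)] The outlay is at least $\sum_j(X_j-W_j)$. Indeed, all money entering the group of proposers comes from the briber or from $M_0$. Apart from the prizes for $t_0$, $M_0$ contributes at most $\sum_jW_j$.
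\item[(F2)] By refusing and carrying all of $M_0$, proposer $j$ obtains at least $W_j$ plus its prize for $t_0$, whatever the others do.
\item[(F3)] If $t_0$ is censored, no proposer carries it.
\end{itemize}

\section{Lottery TFM}\label{app:lottery}

\subsection{Formal Definition of the Tickets}

Let $\Phi$ be the set of functions $\varphi:[0,\infty)\to[0,\infty)$ that are square-integrable, have bounded support, and satisfy $\E[Z_0\varphi(Z_0)]=1/n$. For $\varphi\in\Phi$, put
\[
\theta(z)=e^{z}\int_z^\infty\varphi(u)e^{-u}\,du .
\]
This function is continuous and has bounded support. By Fubini's theorem, $\E\theta(Z_0)=\E[Z_0\varphi(Z_0)]=1/n$.

Choose $\Delta>0$ and an integer $K$ such that $\varphi$ vanishes beyond $K\Delta$. A ticket is distributed as $\min\{\lfloor Z_0/\Delta\rfloor,K\}$. Ticket $k$ has share $c_\Delta\theta(k\Delta)$, where the constant $c_\Delta$ makes the expected share exactly $1/n$. Since $\theta$ is uniformly continuous, $c_\Delta\to1$ as $\Delta\to0$. We use $Z_j$ to generate proposer $j$'s ticket for the sender of $t_0$, which we call its \emph{target ticket}.

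\subsection{Properties of Lottery TFM}

\begin{lemma}\label{lem:rent}
Let the slot be uncongested and let $t_0$ bid $(f,0)$. Fix an equilibrium of an agreement, and let $\chi(Z)$ be the probability of censorship given the target tickets. The expected outlay is at least $c_\Delta f\langle\chi,\varphi\rangle$.
\end{lemma}

\begin{proof}
Fix a proposer $j$. For $0\le k\le K$, let $v_k=c_\Delta f\theta(k\Delta)$ be the prize on target ticket $k$, so that $v_K=0$. Let $u_k=e^{-k\Delta}$ be the probability of a ticket that is at least $k$. Conditional on target ticket $k$, let $y(k)$ be the expectation of $X_j-W_j$, and let $p(k)$ be the probability that $j$ does not carry $t_0$.

A proposer with target ticket $k$ can imitate ticket $k'$. It runs the strategy for $k'$, and after the slot it behaves as if it had received the payment due to $k'$. It can compute that payment from its own action. The target ticket is independent of all other randomness and affects nobody else's payments. By (A3), the imitation therefore reproduces $y(k')$ and $p(k')$, and yields expected utility
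\[
\E W_j+y(k')+v_k\bigl(1-p(k')\bigr).
\]
Put $\Gamma(k)=y(k)-v_kp(k)$. Fact (F2) gives $\Gamma(0)\ge0$. Since ticket $k+1$ does not gain by imitating ticket $k$,
\[
\Gamma(k+1)\ge\Gamma(k)+(v_k-v_{k+1})p(k).
\]
Iterating and averaging over the ticket, we obtain
\begin{align*}
\E[X_j-W_j]&\ge\sum_{k<K}\bigl[(u_k-u_{k+1})v_k+u_{k+1}(v_k-v_{k+1})\bigr]p(k)\\
&=\sum_{k<K}(u_kv_k-u_{k+1}v_{k+1})\,p(k)
=c_\Delta f\sum_{k<K}p(k)\int_{k\Delta}^{(k+1)\Delta}\varphi(z)e^{-z}\,dz .
\end{align*}
By (F3), $p(k)\ge\chi_j(z)$ for $z\in[k\Delta,(k+1)\Delta)$. Since $\varphi\ge0$, the last expression is at least $c_\Delta f\,\E[\chi(Z)\varphi(Z_j)]$. Sum over $j$ and apply (F1).
\end{proof}

\begin{lemma}\label{lem:minimax}
$\sup_{\varphi\in\Phi}\min_{\chi\in\X_\delta}\langle\chi,\varphi\rangle\ge\delta A_n(\delta)$.
\end{lemma}

\begin{proof}
We use the following case of Sion's theorem \cite{sion}. Suppose a function on the product of a compact convex set and a convex set, each in a topological vector space, is affine and continuous in each variable. Then the minimum over the first set and the supremum over the second can be exchanged.

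In $L^2$ of the law of $Z$, the set $\X_\delta$ is convex and weakly compact. The set $\Phi$ is convex, and we give it the $L^2$ norm. The pairing is bilinear and separately continuous. Hence the left side of the lemma equals
\[
V=\min_{\chi\in\X_\delta}\sup_{\varphi\in\Phi}\langle\chi,\varphi\rangle .
\]
Take a minimizer $\chi$. Averaging it over permutations of the coordinates leaves the pairing unchanged, so we may assume that all $\chi_j$ are equal. For a bounded set $E$ of positive measure, take $\varphi=\mathbf 1_E/(n\E[Z_0\mathbf 1_E(Z_0)])$. This gives
\[
\E[\chi_0(Z_0)\mathbf 1_E(Z_0)]\le V\,\E[Z_0\mathbf 1_E(Z_0)].
\]
Thus $\chi_0(z)\le Vz$ almost everywhere, and $A_n(\delta)\le V/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Admissibility and the value of the stake were checked in Section \ref{sec:lottery}. By part (c), $A_n(\delta)$ is positive and finite. By Lemma \ref{lem:minimax}, we can choose $\varphi$ and then $\Delta$ so that $c_\Delta\langle\chi,\varphi\rangle\ge(1-\varepsilon)\delta A_n(\delta)$ for all $\chi\in\X_\delta$. If an equilibrium censors with probability $\delta'\ge\delta$, its function $\chi$ satisfies $(\delta/\delta')\chi\in\X_\delta$. Lemma \ref{lem:rent} now gives the claim.
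\end{proof}

\section{An Agreement against Every Admissible TFM}\label{app:upper}

Fix an admissible ticketed TFM and $\delta\in(0,1)$. Let $S_j$ be the set of tickets that $j$ receives with positive probability, and let the row vector $\pi_j$ be their distribution. Write $s=(s_0,\dots,s_m)$, and write $\E_{j,a}$ for expectation conditional on $s_j=a$.

\subsection{A Linear Program}

Consider agreements of the following form. Simultaneously, each proposer either refuses, or signs and privately reports a ticket. If someone refuses, the signers are bound to the indicated rules and there are no transfers. If all sign and report $\hat s$, the contract binds them to execution $b=0$ with probability $x(\hat s)\in(0,1)$, and to execution $b=1$ otherwise. Condition (i) of Definition \ref{def:adm} makes this possible without knowing the tickets.

After the slot, each proposer $j$ reports its utility from the protocol, choosing a value $\hat U_j$ from the finite range of $U_j^b$. It then receives $\tau_j^b(\hat s,\hat U_{-j})$ divided by the probability with which $b$ was chosen. For $a\in S_j$, define the random variables
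\[
T_j(a)=\sum_{b\in\{0,1\}}\tau_j^b(a,s_{-j},U_{-j}^b),\qquad G_j(a)=T_j(a)-x(a,s_{-j})R_j .
\]
Let $V$ be the value of the following finite linear program in $x$ and $\tau$, where $x$ is defined on all of $\prod_jS_j$:
\begin{align}
\text{minimize}\quad&\sum_j\E\,T_j(s_j)\notag\\
\text{subject to}\quad&\E_{j,a}G_j(a)\ge0&&\text{for all }j,\ a,\label{eq:ir}\\
&\E_{j,a}[G_j(a)-G_j(a')]\ge0&&\text{for all }j,\ a\ne a',\label{eq:ic}\\
&0\le x\le1,\quad\E x(s)\ge\delta.\label{eq:x}
\end{align}

\begin{lemma}\label{lem:lp}
The value $V$ is finite, and $\Cost(\delta)\le V$.
\end{lemma}

\begin{proof}
The choice $x\equiv\delta$ with large constant transfers is feasible. By \eqref{eq:ir}, the objective is at least $-\sum_j\E|R_j|$. So $V$ is finite. Mixing an optimal solution with a small weight on the constant solution gives feasible solutions with $0<x<1$ and value arbitrarily close to $V$.

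Take the agreement defined by such a solution, and suppose that the proposers other than $j$ sign and report truthfully. If $j$ reports ticket $a'$, its utility averaged over the contract's coin is $U_j^1+G_j(a')$. Its second report has no effect on its own transfer. If $j$ holds ticket $a$ and refuses, it obtains at most $\E_{j,a}U_j^1$, by condition (ii). Constraints \eqref{eq:ir} and \eqref{eq:ic} therefore make signing and reporting truthfully an equilibrium. It censors with probability $\E x(s)\ge\delta$, and its expected outlay is the objective value.
\end{proof}

\subsection{Reduction to Independent Lotteries}

\begin{lemma}\label{lem:dual}
There are smooth functions $\theta_j:[0,\infty)\to[0,\infty)$, bounded and with bounded derivatives, such that
\[
\E\theta_j(Z_j)=\E R_j,\qquad\sum_j\theta_j(0)\le\max_\omega\sum_jR_j(\omega),
\]
and, for every $\chi\in\X_\delta$,
\begin{equation}\label{eq:red}
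V\le\E\Bigl[\chi(Z)\sum_j(\theta_j-\theta_j')(Z_j)\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the multipliers.}
By linear programming duality, there are multipliers $\mu_j(a)\ge0$ for \eqref{eq:ir} and $w_j(a,a')\ge0$ for \eqref{eq:ic} such that $V$ is the minimum of the Lagrangian $\Lag$ over all $\tau$ and all $x$ satisfying \eqref{eq:x}. Since
\[
\E T_j(s_j)=\E[x(s)R_j]+\sum_a\pi_j(a)\E_{j,a}G_j(a),
\]
we have $\Lag=\sum_j\E[x(s)R_j]+\sum_{j,a}\Lambda_{j,a}(G_j(a))$, where
\[
\Lambda_{j,a}(Y)=\Bigl(\pi_j(a)-\mu_j(a)-\sum_{a'\ne a}w_j(a,a')\Bigr)\E_{j,a}Y+\sum_{a'\ne a}w_j(a',a)\,\E_{j,a'}Y .
\]
The variables $\tau$ are unconstrained and the minimum is finite, so $\Lag$ does not depend on $\tau$. Call a random variable \emph{$j$-external} if it is a function of $(s_{-j},U_{-j}^b)$ for some $b\in\{0,1\}$. By varying $\tau_j^b(a,\cdot)$, we can add any $j$-external variable to $T_j(a)$. Hence
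\begin{equation}\label{eq:zero}
\Lambda_{j,a}(Y)=0\quad\text{for every $a\in S_j$ and every $j$-external $Y$.}
\end{equation}

\emph{Step 2: a Markov chain on the tickets.}
Define a matrix $Q_j$ by $Q_j(a,a')=w_j(a',a)/\pi_j(a)$ for $a'\ne a$, with diagonal entries that make every row sum to zero. Then $e^{zQ_j}$ is a stochastic matrix for all $z\ge0$. Taking $Y=1$ in \eqref{eq:zero} gives
\[
\pi_j(a)-\mu_j(a)=\sum_{a'\ne a}w_j(a,a')-\sum_{a'\ne a}w_j(a',a)=(\pi_jQ_j)(a).
\]
Consequently, for every random variable $Y$,
\begin{equation}\label{eq:Q}
\mu_j=\pi_j(I-Q_j),\qquad\Lambda_{j,a}(Y)=\pi_j(a)\sum_{a'}Q_j(a,a')\,\E_{j,a'}Y .
\end{equation}
In particular, $\mu_j$ is a probability vector. Put
\[
p_j(z)=\mu_je^{zQ_j},\qquad g_j(z,a)=\frac{p_j(z)(a)}{\pi_j(a)}\ge0 .
\]
Since $\int_0^\infty e^{-z}p_j(z)\,dz=\mu_j(I-Q_j)^{-1}=\pi_j$, we have
\begin{equation}\label{eq:mean}
\int_0^\infty g_j(z,a)e^{-z}\,dz=1\quad\text{for every }a\in S_j .
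\end{equation}

\emph{Step 3: reweighting one ticket does not affect the others.}
Let $Y$ be $j$-external, and let $h$ be the column vector with entries $\E_{j,a}Y$. By \eqref{eq:zero} and \eqref{eq:Q}, $Q_jh=0$. Therefore
\begin{equation}\label{eq:remove}
\E[g_j(z,s_j)Y]=p_j(z)h=\mu_jh=\pi_jh=\E Y .
\end{equation}
For a fixed $\mathbf z\in[0,\infty)^n$, define $x_{\mathbf z}(s)=\prod_ig_i(z_i,s_i)$. Using \eqref{eq:remove} to remove one factor at a time gives $\E x_{\mathbf z}(s)=1$. The same argument gives, for each $b$ and each $a\in S_j$,
\[
\E\Bigl[\mathbf 1_{\{s_j=a\}}U_j^b\prod_{i\ne j}g_i(z_i,s_i)\Bigr]=\E\bigl[\mathbf 1_{\{s_j=a\}}U_j^b\bigr],
\]
because what remains after deleting the factor for $i\ne j$ is $i$-external. Subtracting the case $b=0$ from the case $b=1$, we obtain
\begin{equation}\label{eq:private}
\E_{j,a}\Bigl[R_j\prod_{i\ne j}g_i(z_i,s_i)\Bigr]=\rho_j(a),\qquad\text{where }\rho_j(a):=\E_{j,a}R_j .
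\end{equation}

\emph{Step 4: evaluating the Lagrangian.}
Regard $\rho_j$ as a column vector and let $\theta_j(z)=p_j(z)\rho_j$. This is nonnegative by condition (iii). Both $\theta_j$ and $\theta_j'(z)=p_j(z)Q_j\rho_j$ are bounded, and $\E\theta_j(Z_j)=\pi_j\rho_j=\E R_j$. By \eqref{eq:private},
\[
\E[x_{\mathbf z}(s)R_j]=\sum_a\pi_j(a)g_j(z_j,a)\rho_j(a)=\theta_j(z_j).
\]
At $\mathbf z=0$, this shows that $\sum_j\theta_j(0)$ is a weighted average of $\sum_jR_j$, so it is at most the maximum.

Set $\tau=0$ and view $\Lag$ as a linear function of $x$. By \eqref{eq:Q} and \eqref{eq:private},
\[
\Lag(x_{\mathbf z})=\sum_j\Bigl(\theta_j(z_j)-\sum_{a,a'}\pi_j(a)g_j(z_j,a)Q_j(a,a')\rho_j(a')\Bigr)=\sum_j(\theta_j-\theta_j')(z_j).
\]
Given $\chi\in\X_\delta$, define
\[
x(s)=\int_{[0,\infty)^n}\chi(\mathbf z)\,x_{\mathbf z}(s)\,e^{-\sum_jz_j}\,d\mathbf z .
\]
Then $0\le x\le1$ by \eqref{eq:mean}, and $\E x(s)=\delta$ because $\E x_{\mathbf z}(s)=1$. Thus $x$ satisfies \eqref{eq:x}, and $V\le\Lag(x)$. By linearity, this is \eqref{eq:red}.
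\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Let $\varphi_j=\theta_j-\theta_j'$. Define $C_j(u)=u\,\theta_j(-\ln u)$ for $u\in(0,1]$, and $C_j(0)=0$. This function is nonnegative and Lipschitz, with $C_j'(e^{-z})=\varphi_j(z)$. Since $e^{-Z_j}$ is uniform on $(0,1)$, we have $\E\varphi_j(Z_j)=C_j(1)=\theta_j(0)$. Taking $\chi\equiv\delta$ in \eqref{eq:red} and using Lemma \ref{lem:lp} proves the second bound.

For the first bound, we iron $\varphi_j$, which may take negative values. Let $\bar C_j$ be the greatest convex function below $C_j$ on $[0,1]$, and put $\bar\varphi_j(z)=\bar C_j'(e^{-z})$. The function $\bar C_j$ is convex, nonnegative and zero at $0$, so $\bar\varphi_j\ge0$. Integration by parts gives
\begin{equation}\label{eq:iron}
\E[Z_j\bar\varphi_j(Z_j)]=\int_0^1\frac{\bar C_j(u)}{u}\,du\le\int_0^1\frac{C_j(u)}{u}\,du=\E\theta_j(Z_j)=\E R_j .
\end{equation}

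The set $\{\bar C_j<C_j\}$ is a union of disjoint open intervals. On each of them, $\bar C_j$ is affine and agrees with $C_j$ at the endpoints, so $\bar C_j'$ is the average of $C_j'$ over the interval. Outside them, $\bar C_j'=C_j'$ almost everywhere. Let $\mathcal G$ be the $\sigma$-field that records, for each $j$, the interval containing $e^{-Z_j}$ if there is one, and the value of $Z_j$ otherwise. By independence, $\bar\varphi_j(Z_j)=\E[\varphi_j(Z_j)\mid\mathcal G]$.

Now take $\chi\in\X_\delta$ with $\chi_j(z)\le A\delta z$ for all $j$ and almost all $z$. Applying \eqref{eq:red} to $\E[\chi\mid\mathcal G]\in\X_\delta$ and then using \eqref{eq:iron}, we find
\[
V\le\sum_j\E[\chi(Z)\bar\varphi_j(Z_j)]=\sum_j\E[\chi_j(Z_j)\bar\varphi_j(Z_j)]\le A\delta\sum_j\E R_j=A\delta f .
\]
Take the infimum over $A$ and apply Lemma \ref{lem:lp}.
\end{proof}

\section{Estimating the Optimal Multiplier}\label{app:A}

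For $\ell>0$, define
\[
q=1-e^{-\ell},\qquad\psi(z)=\max\{\ln(\ell/z),0\},\qquad J=\E[Z_0\psi(Z_0)],\qquad H=\ln\frac{\ell}{q}-\frac Jq .
\]
Note that $\E\min\{Z_0,\ell\}=q$, so $\E e^{-\psi(Z_0)}=q/\ell$.

\begin{lemma}\label{lem:calc}
For every $\ell>0$, we have $\ln(\ell/q)\le\ell/2$ and $q/4\le H\le\ell/2-q/4$.
\end{lemma}

\begin{proof}
Jensen's inequality gives $q/\ell=\int_0^1e^{-\ell u}\,du\ge e^{-\ell/2}$, which is the first claim. Differentiating with respect to $\ell$,
\[
J'=\frac q\ell-e^{-\ell}=e^{-\ell}\,\frac{e^\ell-1-\ell}{\ell}\ge\frac{\ell e^{-\ell}}2\ge\frac{qe^{-\ell}}2=\Bigl(\frac{q^2}4\Bigr)' .
\]
Hence $J\ge q^2/4$, which gives the upper bound on $H$. Next,
\[
H'=\frac1\ell-\frac{e^{-\ell}}q-\frac{J'}q+\frac{Je^{-\ell}}{q^2}=\frac{Je^{-\ell}}{q^2}\ge\frac{q'}4 .
\]
Since $J\le\int_0^\ell z\ln(\ell/z)\,dz=\ell^2/4$, we have $H\to0$ as $\ell\to0$. Thus $H\ge q/4$.
\end{proof}

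\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
\emph{Lower bounds.}
If $\chi\in\X_\delta$ has $\chi_j(z)\le A\delta z$, then $\delta=\E\chi_0(Z_0)\le A\delta$, so $A\ge1$. It remains to treat $4\lambda<n$. Choose $\ell$ so that $q=4\lambda/n$. For any $\chi\in\X_\delta$, Jensen's inequality under the density $\chi/\delta$ gives
\[
\frac{\langle\chi,\psi\rangle}{\delta}\ge-\ln\frac{\E\bigl[\chi(Z)e^{-\sum_j\psi(Z_j)}\bigr]}{\delta}\ge n\ln\frac\ell q-\lambda=nH+\frac{nJ}q-\lambda\ge\frac{nJ}q .
\]
The second inequality uses $\chi\le1$, and the last uses $H\ge q/4=\lambda/n$. On the other hand, $\chi_j(z)\le A\delta z$ implies $\langle\chi,\psi\rangle\le nA\delta J$. Hence $A\ge1/q=n/(4\lambda)$.

\emph{Upper bound for all $n$ and $\delta$.}
The function
\[
d(\mathbf z)=\prod_j\frac{\min\{z_j,\ell\}}q
\]
has $\E d(Z)=1$. By Lemma \ref{lem:calc}, $d\le(\ell/q)^n\le e^{n\ell/2}$. With $\ell=2\lambda/n$, the function $\chi=\delta d$ therefore belongs to $\X_\delta$. It satisfies $\chi_j(z)\le\delta z/q$, so
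\[
A_n(\delta)\le\frac1q=1+\frac1{e^\ell-1}\le1+\frac n{2\lambda}.
\]

\emph{Asymptotic upper bound.}
Let $\lambda\to\infty$ and $\lambda/n\to0$. Fix $\eta\in(0,1)$ and choose $\ell$ so that $q=4(1-\eta)\lambda/n$. Then $\ell/q\to1$. Let $\nu$ be the law with density $d$ with respect to the law of $Z$. Under $\nu$, the variable
\[
\ln d=\sum_j\bigl(\ln(\ell/q)-\psi(z_j)\bigr)
\]
is a sum of independent terms. Its mean is $nH$, which equals $(1-\eta+o(1))\lambda$ by Lemma \ref{lem:calc}. Its variance is at most
\[
\frac nq\int_0^\ell z\ln^2(\ell/z)\,dz=\frac{n\ell^2}{4q}=O(\lambda).
\]
By Chebyshev's inequality, the set $E=\{d\le e^\lambda/2\}$ has $\nu(E)\to1$. Once $\nu(E)\ge1/2$, the function $\chi=\delta d\mathbf 1_E/\nu(E)$ belongs to $\X_\delta$ and satisfies $\chi_j(z)\le\delta z/(q\nu(E))$. Hence
\[
A_n(\delta)\le(1+o(1))\frac{n}{4(1-\eta)\lambda}.
\]
Since $\eta$ is arbitrary, this matches the lower bound.
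\end{proof}

The first part of the proof also identifies an explicit lottery. For $q=4\lambda/n<1$, the function $\varphi=\psi/(nJ)$ lies in $\Phi$ and satisfies $\langle\chi,\varphi\rangle\ge\delta/q$ for all $\chi\in\X_\delta$. By Lemma \ref{lem:rent}, its lottery has $\Cost(\delta)\ge c_\Delta\,\delta nf/(4\lambda)$ in an uncongested slot.

\section{Capped Lottery TFM}\label{app:cap}

Call an agreement \emph{$D$-bounded} if $|X_j|\le D$ for every proposer in every play, where $X_j$ is defined in Appendix \ref{app:notation}.

\begin{theorem}\label{thm:cap}
Let the slot be uncongested, let $\delta\in(0,1]$, and let $D\ge F>0$. Let $L$ be an integer with
\[
8\ln\frac{20D}{\delta F}\le L<n .
\]
Suppose that $t_0$ bids cap $F$ in Capped Lottery TFM with parameter $L$. Then every equilibrium of every $D$-bounded agreement that censors $t_0$ with probability at least $\delta$ has expected outlay at least $\delta nF/(8L)$.
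\end{theorem}

\begin{proof}
Let $N$ be the number of winning tickets for the sender of $t_0$, and let $v=F/(2L)$. The variable $N$ is binomial with mean $L$. The Chernoff bounds give
\[
\Pr[N<L/2]\le e^{-L/8},\qquad\Pr[N\ge2L]\le e^{-L/3}.
\]
Let $E$ be the event that $t_0$ is censored and $N\le2L$. On $E$, every winner forgoes a prize of exactly $v$, by (F3). A winner could refuse, so (F2) gives
\[
\E[X_j-W_j\mid j\text{ wins}]\ge v\Pr[E\mid j\text{ wins}].
\]

A loser can imitate a winner, behaving as if it had been paid $v$ whenever it carries $t_0$. Suppose that fewer than $2L$ of the other tickets win. Then all positive prizes equal $v$ whether or not $j$ wins, so the imitation reproduces the play of a true winner. The opposite event is independent of $j$'s ticket and has probability at most $e^{-L/3}$. On that event, the two values of $X_j$ differ by at most $2D$. Therefore
\[
\E[X_j\mid j\text{ loses}]\ge\E[X_j\mid j\text{ wins}]-2De^{-L/3}.
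\]

Recall that $W_j$ is independent of these tickets. By (F1), the expected outlay is at least
\begin{align*}
v\sum_j\Pr[E\mid j\text{ wins}]-2nDe^{-L/3}&=\frac{vn}L\,\E[N\mathbf 1_E]-2nDe^{-L/3}\\
&\ge\frac{nF}{4L}\bigl(\delta-e^{-L/8}-e^{-L/3}\bigr)-2nDe^{-L/3}.
\end{align*}
The choice of $L$ gives $e^{-L/8}\le\delta F/(20D)\le\delta/20$. So the first term is at least $9\delta nF/(40L)$. It also gives $L\ge24$, and hence $e^{-5L/24}\le1/L$. The subtracted term is thus
\[
2nDe^{-L/8}e^{-5L/24}\le\frac{\delta nF}{10L}.
\]
The difference is at least $\delta nF/(8L)$.
\end{proof}

\end{document}
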